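\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,graphicx,times}
\usepackage[left=3cm,right=2.6cm,top=2.1cm,bottom=2.1cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\title{Minimax Rates of Distributed Convex Optimization with Heavy-tailed Noise and Heavy-tailed Link Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast agents can minimize a smooth average of private convex functions when their gradient noises are independent with a bounded $p$-th moment, $1<p\le2$, and links may stay down for arbitrarily long. For every sequence of directed graphs, we determine the dimension-free minimax error up to logarithmic factors. It is governed by a Hausdorff content, of order $2(p-1)/p$, of the set of times at which the network completes a round trip. One relaying algorithm attains it with high probability at all times, knowing the problem constants but neither the graphs nor the horizon. The lower bound holds in high dimension for all randomized algorithms with bounded queries. We then consider a fixed undirected graph whose links follow independent renewal processes, link $e$ being up at time $t$ with probability of order $t^{-\chi_e}$, $0\le\chi_e<1$. Let $\chi$ be the weight of a minimum spanning tree for the weights $\chi_e$. The centralized exponent $(p-1)/p$ is attainable if and only if $\chi\le(2-p)/p$. For $(2-p)/p<\chi<1$ we give the exact smaller exponent. For $\chi\ge1$ no algorithm has a dimension-free polynomial rate, although every link is up polynomially often.
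\end{abstract}

\section{Introduction}
In distributed optimization, each agent holds one term of a sum and must rely on a network to learn about the others. Since \cite{NO}, the standard hypothesis on a time-varying network has been $B$-strong connectivity: the links present in any $B$ consecutive steps form a strongly connected graph. Optimal methods are known under uniform connectivity hypotheses, for exact gradients on time-varying graphs \cite{Kov} and, up to logarithms, for noise of finite variance on a fixed graph \cite{KAK}.

When the noise has only a $p$-th moment, a single processor can reach the error $T^{-(p-1)/p}$ after $T$ steps with high probability, up to logarithms \cite{Sad,Ngu}. Yang, Lu and Wang \cite{YLW} asked what remains of this for private convex objectives, a time-varying network and an unknown horizon. Under $B$-strong connectivity they gave the rate $T^{-(p-1)/(2p)}$ for a clipped consensus method. For nonconvex problems on uniformly connected networks, optimal or nearly optimal heavy-tailed rates have since been obtained \cite{ACS,WLL}.

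In mobile networks, however, the time between two contacts can itself be heavy-tailed, with measured tail indices below one over a wide range of times \cite{Cha}. Then no constant $B$ describes the network. This raises a basic question: \emph{which networks allow the centralized rate under heavy-tailed noise, and what is the best rate on the others?}

The closest earlier results concern finite variance. Woodworth et al.\ introduced a model with an arbitrary dependence graph between queries \cite{W18}, and solved the case of a common objective with periodic communication \cite{W21}. Tyurin and Richt\'arik \cite{TR} treated unequal link times, and Tyurin \cite{Tyu} treated arbitrary time-varying computing speeds. These two works prove matching or nearly matching bounds for nonconvex problems and also give convex upper bounds. Table~\ref{tab} summarizes the settings.

\begin{table}[t]
\caption{Settings of related studies.}\label{tab}
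\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lllll}
\toprule
Ref. & Objectives & Noise & Network & Result\\
\midrule
\cite{W21} & convex, common & finite variance & periodic & minimax up to logarithms\\
\cite{KAK} & convex, private & finite variance & fixed & optimal up to logarithms\\
\cite{ACS} & nonconvex & $p$-th moment & uniformly connected & optimal rate in $T$\\
\cite{YLW} & convex, private & $p$-th moment & $B$-strongly connected & upper bound $T^{-(p-1)/(2p)}$\\
This paper & convex, private & $p$-th moment & each graph sequence & minimax up to logarithms\\
\bottomrule
\end{tabular}}
\end{table}

In this paper we answer the question for private convex objectives with a smooth average and independent noises. Put $\alpha=2(p-1)/p$. Theorems~\ref{thm:up} and~\ref{thm:low} show that, up to logarithms, the dimension-free minimax error depends on the network only through the $\alpha$-dimensional Hausdorff content of its round-trip times, measured with a limited number of covering intervals. The algorithm uses a designated agent and relaying, and needs the problem constants. The lower bound needs high dimension and bounded queries. Theorem~\ref{thm:dim} deduces a threshold: if the round-trip times form a set of dimension $\beta$, the centralized exponent is attainable exactly when $\beta\ge\alpha$. Theorem~\ref{thm:tree} finds $\beta$, and hence the minimax exponent, for independent renewal outages. These effects are due to the private objectives. With a common objective, one agent reaches the exponent $(p-1)/p$ without communicating.

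Several tools are borrowed. The algorithm combines Lan's accelerated method \cite{Lan}, the robust selection of Nemirovski and Yudin \cite{NY}, and randomized multilevel estimation \cite{RG,Asi}. Paing and Jacot \cite{PJ} use the last of these to reduce the total cost of convex optimization when accurate gradients are expensive. The lower bound splits a chain function among agents \cite{AS} and hides its links by rare events and a random rotation \cite{Arj,W21}. A chain adapted to a time-varying schedule also appears in \cite{Tyu}. The new step is to show that both arguments lead to the same covering problem for the round-trip times.

Section~\ref{sec2} presents the model and the algorithm. Section~\ref{sec3} states the results, Section~\ref{sec4} gives examples, and Section~\ref{sec5} concludes. The longer proofs are in the Appendix.

\textbf{Notations}: $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm. $\Pi$ is the projection onto $\{\|x\|\le R\}$. The length of an interval $I$ is $|I|$, and a point is an interval of length zero. The cardinality of $A$ is $\#A$. We set $1/0=\infty$. The constants $c,C>0$ are absolute unless stated otherwise.

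\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{Distributed Optimization over an Arbitrary Network}
There are $N\ge2$ agents, and the problem is
\begin{equation}\label{prob}
\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .
\end{equation}
\begin{assu}\label{a1}
Each $f_i$ is convex and differentiable. The average $f$ has an $L$-Lipschitz gradient and a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$.
\end{assu}
\begin{assu}\label{a2}
A query of agent $i$ at $x$ returns $G_i(x,\xi)$, where the seeds $\xi$ are i.i.d.\ over all queries and agents. For some $\sigma>0$ and $p\in(1,2]$, and all $i$ and $x$,
\[
\E G_i(x,\xi)=\nabla f_i(x),\qquad \E\|G_i(x,\xi)-\nabla f_i(x)\|^p\le\sigma^p .
\]
\end{assu}
We assume no similarity between the $f_i$. Throughout,
\[
\alpha=\frac{2(p-1)}{p}\in(0,1].
\]

In step $t=1,2,\dots$, each agent may make one query and then sends a message along the edges of a directed graph $\mathcal G_t$. The message is available from step $t+1$, or later if it is delayed. A \emph{network} is a record of which messages arrive when. It is arbitrary.

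Write $(j,u)\prec(i,t)$ if what agent $j$ holds at the end of step $u$ can reach agent $i$ by the start of step $t$, through waiting and relaying. The relation $\preceq$ also allows equality. An \emph{algorithm} chooses the query at $(i,t)$ as a measurable function of shared random bits and of the answers obtained at pairs $(j,u)\prec(i,t)$.

Call an interval $[t,t']$ \emph{complete} if, for every agent $i$, there is a $u$ with
\[
(1,t)\preceq(i,u)\prec(1,t').
\]
Thus agent 1 can reach everyone and hear back within the interval. An interval that contains a complete interval is complete. The \emph{round-trip times} are
\[
\tau_1=1,\qquad \tau_{k+1}=\min\{t:[\tau_k,t]\text{ is complete}\},
\]
with $\min\emptyset=\infty$. Let $\cS_T=\{\tau_k:\tau_k\le T\}$ and $K_T=\#\cS_T$. Define
\begin{align}
\cH_T(m)&=\min\Big\{\sum_{j=1}^m|I_j|^\alpha:\ \cS_T\subseteq I_1\cup\dots\cup I_m,\ I_j\text{ closed intervals}\Big\},\label{H}\\
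\cE_T&=\max_{m\ge1}\ \min\Big\{\frac{LR^2}{m^2},\ \frac{\sigma R}{\sqrt{N^\alpha\,\cH_T(m)}}\Big\}.\label{ET}
\end{align}
So $\cH_T(m)$ is the $\alpha$-dimensional Hausdorff content of $\cS_T$ when only $m$ intervals may be used. Since $\cH_T(K_T)=0$, the maximum in (\ref{ET}) is attained at some $m\le K_T$, and
\begin{equation}\label{range}
LR^2/K_T^2\le\cE_T\le LR^2 .
\end{equation}
Every cover of $\cS_T$ gives a partition into groups of consecutive points, each inside a different covering interval. To see this, take an interval containing the first unassigned point, assign all unassigned points of that interval to one group, and repeat.

\subsection{Distributed Algorithm with Random Refinement}
The algorithm uses $N,L,R,\sigma,p$ and a confidence parameter $\delta\in(0,1)$. It has three layers.

\textbf{Requests.} Agent 1 issues requests $(x,\Delta)$ one at a time, starting in step 1. An agent that learns of a new request queries $x$ in
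\begin{equation}\label{size}
n(\Delta)=\big\lceil(\sigma/\Delta)^{2/\alpha}/N\big\rceil
\end{equation}
consecutive steps, and replies with the average. Every agent keeps forwarding the newest request it knows, together with all replies to it that it holds. When agent 1 has all $N$ replies, their average is the \emph{answer}. The request is then finished, and the next one is issued in the same step.

\textbf{Estimates.} Given an integer $r$, an \emph{estimate of accuracy $\Delta$ at $x$} is obtained from $2r-1$ successive requests $(x,\Delta)$. Among their answers, it is one that minimizes the radius of the smallest ball centered at it and containing $r$ of the answers.

\textbf{Stages.} Agent 1 runs stages $s=0,1,2,\dots$. Let $r=r_s$ be the least power of two that is at least $9(s+\log(2/\delta))$, and put
\[
\epsilon_s=\frac{LR^2}{4^s},\quad M=2^s,\quad J=\max\{0,s-\log_2r\},\quad
\Delta_\ell=\frac{2^{\ell/2}\epsilon_s}{(J+1)R}\quad(0\le\ell\le J).
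\]
Starting from $x^0=z^0=0$, stage $s$ performs, for $k=1,\dots,M$,
\begin{equation}\label{alg}
\begin{cases}
y^k=\frac{k-1}{k+1}x^{k-1}+\frac{2}{k+1}z^{k-1},\\[2pt]
z^k=\Pi\big(z^{k-1}-\frac{k}{4L}g^k\big),\\[2pt]
x^k=\frac{k-1}{k+1}x^{k-1}+\frac{2}{k+1}z^{k}.
\end{cases}
\end{equation}
The vector $g^k$ is formed as follows, beginning at the crudest level $\ell=J$. Obtain an estimate $\hat g_{k,\ell}$ of accuracy $\Delta_\ell$ at $y^k$. If $\ell\ge1$, draw a fair sign $\varepsilon_{k,\ell}$. If $\ell=0$, set $\varepsilon_{k,0}=+1$. If the sign is $-1$, repeat at level $\ell-1$. Otherwise stop and set $\ell_k=\ell$. Then
\begin{equation}\label{g}
g^k=\sum_{\ell=\ell_k}^J\varepsilon_{k,\ell}\,2^{J-\ell}\,\hat g_{k,\ell}.
\end{equation}
The coefficients in (\ref{g}) sum to one. The output $X_s=x^M$ of the stage is attached to the requests of the next stage. The decision $\hat x_{i,T}$ of agent $i$ is the latest output it knows at the start of step $T$, or $0$ if it knows none.

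\begin{rem}
Index the seeds of each agent by the order in which it uses them. Then the sequence of requests, answers and outputs does not depend on the network, which only decides when each request finishes. A message carries at most $N+2$ vectors and some labels. Unlike the method of \cite{YLW}, this one needs agent identifiers and a designated agent.
\end{rem}

\section{Main Results}\label{sec3}
We first bound the error and the workload of the stages, without reference to the network.

\begin{lemma}\label{lem:stage}
Under Assumptions \ref{a1} and \ref{a2}, with probability at least $1-\delta$ the following holds for all $s\ge0$. We have $f(X_s)-f^*\le3100\,\epsilon_s$, and the requests of stages $0,\dots,s$, with accuracies $\Delta^{(1)},\dots,\Delta^{(m)}$, satisfy
\[
m\le16\,r_s2^s,\qquad\sum_{j=1}^m(\Delta^{(j)})^{-2}\le\frac{5\,r_s^5R^2}{\epsilon_s^2}.
\]
\end{lemma}
\textit{Proof:} See Appendix \ref{p:stage}.

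The next lemma is deterministic. It turns a list of requests that is not finished in time into a cover of $\cS_T$.

\begin{lemma}\label{lem:cover}
If the first $m$ requests have accuracies $\Delta^{(1)},\dots,\Delta^{(m)}$ and are not all finished by step $T$, then
\[
N^\alpha\,\cH_T(3m)\le\sigma^2\sum_{j=1}^m(\Delta^{(j)})^{-2}.
\]
\end{lemma}
\textit{Proof:} See Appendix \ref{p:cover}.

Together they give the upper bound.

\begin{thm}\label{thm:up}
Under Assumptions \ref{a1} and \ref{a2}, with probability at least $1-\delta$, algorithm (\ref{alg}) satisfies
\[
f(\hat x_{i,T})-f^*\le C\,\cE_T\,\log^{5/2}\frac{2K_T}{\delta}
\]
simultaneously for all networks, all $T\ge1$ and all $i\in[N]$.
\end{thm}
\textit{Proof:} See Appendix \ref{p:up}.

The lower bound applies to each network separately. It allows the algorithm to know the network and $T$ in advance and to send messages of any size. Its output $\hat x$ may use all answers obtained by all agents in steps $1,\dots,T$. Fix any radius $\bar R\ge R$, and call an algorithm \emph{bounded} if its queries and its output have norm at most $\bar R$. The radius affects only the dimension of the hard problem.

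\begin{thm}\label{thm:low}
Fix $N,L,R,\bar R,\sigma,p$ and $T$.

(a) For every network there is a dimension $d$ with the following property. For every bounded randomized algorithm, there is a problem in $\mathbb R^d$ satisfying Assumptions \ref{a1} and \ref{a2} on which, with probability at least $3/4$,
\[
f(\hat x)-f^*\ge\frac{c\,\cE_T}{\log^2(2K_T)}.
\]

(b) For every integer $m\ge1$ and real $l\ge0$ there is a random problem satisfying Assumptions \ref{a1} and \ref{a2}, in which every $f_i$ has an $L$-Lipschitz gradient, with the following property. On every network for which $\cS_T$ is covered by $m$ intervals of length $l$, every bounded randomized algorithm has, with probability at least $3/4$,
\[
f(\hat x)-f^*\ge\frac{c}{N(N+\log 2m)^2}\min\Big\{\frac{LR^2}{m^2},\ \frac{\sigma R}{\sqrt{m(Nl)^\alpha}}\Big\}.
\]
\end{thm}
\textit{Proof:} See Appendix \ref{p:low}.

Thus, at any fixed confidence level $\delta<3/4$, the minimax error is $\cE_T$ up to powers of $\log(2K_T)$. Part (b) gives up a power of $N$. In exchange, its problem is chosen before the network, and each $f_i$ is smooth with constant $L$, as in \cite{YLW}.

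\begin{corollary}\label{cor}
For every network,
\[
\cE_T\le\frac{4LR^2}{K_T^2}+\frac{2\sigma R}{(NK_T)^{(p-1)/p}} .
\]
Hence the minimax error tends to zero if and only if there are infinitely many round trips. If $\tau_{k+1}-\tau_k\le D$ for all $k\le K_T$, then
\[
\cE_T\le\frac{4LR^2D^2}{T^2}+\frac{2\sigma R}{(NT)^{(p-1)/p}} .
\]
Under $B$-strong connectivity without delays, one may take $D=2(N-1)B$.
\end{corollary}
\textit{Proof:} Split $\cS_T$ into at most $m$ consecutive groups with diameters $d_j$. Then $K_T\le m+\sum_jd_j$, and in the second case $T\le mD+\sum_jd_j$. In each inequality, one of the two terms on the right is at least half of the left side. Insert this in (\ref{ET}), using $\sum_jd_j^\alpha\ge(\sum_jd_j)^\alpha$. The convergence criterion follows with (\ref{range}) and Theorems \ref{thm:up} and \ref{thm:low}. Under $B$-strong connectivity, a piece of information reaches at least one new agent every $B$ steps until all have it, which gives $D$.

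So with independent noises and relaying, the exponent of \cite{YLW} can be doubled, with linear speedup and an unknown horizon. Our main interest is in networks for which no such $D$ is available.

For the rest of this section, $N,L,R,\sigma,p$ are fixed and $T\to\infty$. We say that the round-trip times have \emph{dimension} $\beta\in[0,1]$ if there is a function $\Lambda(T)=T^{o(1)}$ such that, for all large $T$:
\begin{itemize}
\item[(D1)] for $1\le l\le T$, the set $\cS_T$ is covered by at most $\Lambda(T)(T/l)^\beta$ intervals of length $l$;
\item[(D2)] if $\beta>0$, every cover of $\cS_T$ by $m$ intervals has $m+\sum_j|I_j|^\beta\ge T^\beta/\Lambda(T)$.
\end{itemize}
These are discrete versions of an upper bound on box dimension and a lower bound on Hausdorff dimension.

\begin{thm}\label{thm:dim}
If the round-trip times have dimension $\beta$, then $\cE_T=T^{-\gamma(\beta)+o(1)}$, where
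\begin{equation}\label{gamma}
\gamma(\beta)=\begin{cases}\dfrac{p-1}{p},&\beta\ge\alpha,\\[8pt]
\dfrac{2\alpha\beta}{3\beta+\alpha},&\beta<\alpha.\end{cases}
\end{equation}
In particular, the centralized exponent is attainable if and only if $\beta\ge2(p-1)/p$.
\end{thm}
\textit{Proof:} See Appendix \ref{p:dim}.

We now turn to random outages. A \emph{channel} is a set of directed edges that are up or down together, such as the two directions of one link.

\begin{assu}\label{a3}
There are finitely many channels, and their union is strongly connected. Channel $e$ is up at the times of a renewal process $\cC_e\subseteq\{0,1,\dots\}$ started at $0$, and messages take one step. These processes are independent of each other, of the noise and of the random bits of the algorithm. For some $\chi_e\in[0,1)$ and constants $c_e,C_e>0$,
\[
c_e\,t^{-\chi_e}\le\Pp(t\in\cC_e)\le C_e\,t^{-\chi_e}\qquad(t\ge1).
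\]
\end{assu}
To interpret $\chi_e$, let $X$ be the time between two consecutive up times, with $\Pp(X=1)>0$. If $\E X<\infty$, the renewal theorem gives $\chi_e=0$. If $\Pp(X=n)$ is asymptotic to a positive multiple of $n^{-1-\beta_e}$ with $0<\beta_e<1$, then $\chi_e=1-\beta_e$ by the strong renewal theorem \cite{Don}. Define
\[
\chi=\min\Big\{\sum_{e\in F}\chi_e:\ \text{the union of the channels in }F\text{ is strongly connected}\Big\}.
\]
When the channels are the links of an undirected graph, $\chi$ is the weight of a minimum spanning tree.

\begin{thm}\label{thm:tree}
Under Assumptions \ref{a1}--\ref{a3}, the round-trip times almost surely have dimension $\beta=\max\{0,1-\chi\}$. With $\gamma=\gamma(\beta)$ from (\ref{gamma}), the following hold.

(a) With probability at least $1-\delta$, algorithm (\ref{alg}) has $\max_i f(\hat x_{i,T})-f^*\le T^{-\gamma+o(1)}$.

(b) Let $\eta>0$ and let $T$ be large. There is a dimension $d$ in which every bounded randomized algorithm, even one told all outages in advance, has error at least $T^{-\gamma-\eta}$ with probability at least $1/2$ on some problem. This problem does not depend on the realized outages, and every $f_i$ in it has an $L$-Lipschitz gradient. If $\chi\ge1$, the bound $T^{-\gamma-\eta}$ can be replaced by $(\log T)^{-5}$.

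In particular, $\gamma=(p-1)/p$ if and only if $\chi\le(2-p)/p$, and $\gamma=0$ if and only if $\chi\ge1$.
\end{thm}
\textit{Proof:} See Appendix \ref{p:tree}.

\begin{rem}
For $p=2$, any $\chi>0$ lowers the exponent. For $p<2$ there is a range $0<\chi\le(2-p)/p$ in which outages of infinite mean do not affect it. The reason is that the algorithm then spends most of its samples on a few accurate estimates. Its many crude estimates fit into short bursts of connectivity.
\end{rem}

\section{Examples}\label{sec4}
The following examples are computed from the formulas above.

\textbf{Example 1.} Let $p=3/2$, so that $\alpha=2/3$ and the centralized exponent is $1/3$. Take any connected undirected graph whose links fail independently, with $\chi_e=0.1$ for every link. Then $\chi=(N-1)/10$, and Theorem \ref{thm:tree} gives the following exponents.
\begin{center}
\begin{tabular}{cccccc}
\toprule
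$N$ & $2,3,4$ & $5$ & $7$ & $10$ & $\ge11$\\
\midrule
$\gamma$ & $1/3$ & $12/37$ & $2/7$ & $4/29$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Each link is up about $T^{0.9}$ times. Yet with eleven agents, no polynomial rate holds uniformly in the dimension, even on the complete graph. Additional links with the same $\chi_e$ do not change the exponent.

\textbf{Example 2.} The number of round trips does not determine the rate. If they are regularly spread, with $\tau_k=\lceil k^{1/\beta}\rceil$, then Corollary \ref{cor} gives the centralized exponent as soon as $\beta\ge\alpha/4$. A set of dimension $\beta$ also has $T^{\beta+o(1)}$ points up to time $T$, but it needs $\beta\ge\alpha$.

\textbf{Example 3.} Suppose the dimension is $\beta\in(0,1)$, and consider an accelerated method that collects the same number $l$ of samples from every agent in each iteration. By (D1) it completes at most $M=(T/l)^\beta T^{o(1)}$ iterations. Its usual guarantee, of order $M^{-2}+(Ml)^{-\alpha/2}$, then yields at best the exponent
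\[
\frac{2\alpha\beta}{4\beta+\alpha(1-\beta)} .
\]
This equals $\gamma(\beta)$ for $p=2$ and is strictly smaller for every $p<2$. The comparison is between guarantees, and it explains why (\ref{g}) mixes batch sizes of all scales.

\section{Conclusion}\label{sec5}
For private convex objectives with a smooth average and independent heavy-tailed noises, we have determined the dimension-free minimax error on every network, up to logarithmic factors. Bounded connectivity is replaced by a covering condition on the round-trip times. For independent renewal outages on an undirected graph, the minimax exponent is an explicit function of the tail index of the noise and the weight of a minimum spanning tree.

Three questions remain open here. We have not determined the exact logarithmic factors. We have not determined the sharp dependence on $N$ on a general network when each $f_i$ has smoothness constant $L$. Finally, we do not know whether anonymous consensus iterations can attain the exponents of Theorem \ref{thm:tree}.

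\section{Appendix}
\subsection{Proof of Lemma \ref{lem:stage}}\label{p:stage}
Fix a stage $s$. Write $\epsilon=\epsilon_s$ and $\mu=M2^{-J}=\min\{M,r\}$. Note that $\mu=r$ if $J\ge1$, and that $J+1\le s+1\le r$.

\emph{Estimates.} For independent centered vectors $Y_j$, symmetrization with random signs and Jensen's inequality give
\[
\E\Big\|\sum_jY_j\Big\|^p\le2^p\,\E\Big(\sum_j\|Y_j\|^2\Big)^{p/2}\le2^p\sum_j\E\|Y_j\|^p .
\]
An answer averages $Nn(\Delta)\ge(\sigma/\Delta)^{p/(p-1)}$ samples. Given the past, its expected distance from $\nabla f(x)$ is therefore at most $2\Delta$. Call it good if the distance is at most $16\Delta$, which has probability at least $7/8$.

At least $r$ of $2r-1$ answers are good, except with probability $\binom{2r-1}{r}8^{-r}\le2^{-r}$. In that case the selected ball has radius at most $32\Delta$ and contains a good answer, so the estimate has error at most $48\Delta$.

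The stage uses at most $M(J+1)\le4^s$ estimates. Put $e_{k,\ell}=\hat g_{k,\ell}-\nabla f(y^k)$. Except with probability $4^s2^{-r}$, all estimates that are computed satisfy
\begin{equation}\label{good1}
2^{J-\ell}\|e_{k,\ell}\|\le\rho_\ell:=48\cdot2^{J-\ell}\Delta_\ell .
\end{equation}

\emph{Workload.} The number $Z_\ell=\#\{k:\ell_k\le\ell\}$ of estimates at level $\ell$ is binomial with mean $\mu2^\ell$, and $Z_J=M$. By the Chernoff bound, except with probability $se^{-r/3}$,
\begin{equation}\label{good2}
Z_\ell\le2\mu2^\ell\qquad(0\le\ell\le J).
\end{equation}
On this event the stage makes at most $2r\sum_\ell Z_\ell\le8r2^s$ requests. The sum of their inverse squared accuracies is at most
\[
2r\sum_\ell Z_\ell\Delta_\ell^{-2}\le4r\mu(J+1)^3R^2/\epsilon^2\le4r^5R^2/\epsilon^2 .
\]
Since $r_s$ is nondecreasing, summing over stages gives the two workload bounds. Moreover, (\ref{good2}) implies
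\begin{equation}\label{S}
S:=\sum_{\ell=0}^J\sqrt{Z_\ell}\,\rho_\ell\le\frac{68M\epsilon}{R\sqrt\mu}.
\end{equation}

\emph{The accelerated recursion.} Let $A_k=k(k+1)/2$ and $\theta_k=g^k-\nabla f(y^k)$. We have $x^k-y^k=(k/A_k)(z^k-z^{k-1})$ and $k^2\le2A_k$. Smoothness and convexity give
\[
A_k(f(x^k)-f^*)\le A_{k-1}(f(x^{k-1})-f^*)+k\langle\nabla f(y^k),z^k-x^*\rangle+L\|z^k-z^{k-1}\|^2 .
\]
The projection step and Young's inequality give
\begin{align*}
k\langle g^k,z^k-x^*\rangle&\le2L\big(\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2-\|z^k-z^{k-1}\|^2\big),\\
k\langle\theta_k,z^{k-1}-z^k\rangle&\le\frac{k^2\|\theta_k\|^2}{4L}+L\|z^k-z^{k-1}\|^2 .
\end{align*}
Adding these and summing over $k$, we obtain
\begin{equation}\label{acc}
A_M(f(x^M)-f^*)\le2LR^2+\frac{M^2}{4L}\sum_{k=1}^M\|\theta_k\|^2+\sum_{k=1}^Mk\langle\theta_k,x^*-z^{k-1}\rangle .
\end{equation}

\emph{The error terms.} Recall that $LR^2=M^2\epsilon$. The coefficients in (\ref{g}) sum to one, so
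\[
\theta_k=\sum_{\ell=\ell_k}^J\varepsilon_{k,\ell}2^{J-\ell}e_{k,\ell}.
\]
On the events (\ref{good1}) and (\ref{good2}), the triangle inequality in $\ell_2$ gives $\sum_k\|\theta_k\|^2\le S^2$. By (\ref{S}), the second term of (\ref{acc}) is at most $1156M^2\epsilon$.

The last term of (\ref{acc}) is $\sum_{k,\ell}\varepsilon_{k,\ell}c_{k,\ell}$, where $c_{k,\ell}=k2^{J-\ell}\langle e_{k,\ell},x^*-z^{k-1}\rangle$ if level $\ell$ is reached in iteration $k$, and $c_{k,\ell}=0$ otherwise. Level $0$ contributes at most $2RMZ_0\rho_0\le192M^2\epsilon$.

If $J\ge1$, let $Y=\sum\varepsilon_{k,\ell}c_{k,\ell}$ and $V=\sum c_{k,\ell}^2$, both sums being over all $k$ and all $\ell\ge1$. Each $c_{k,\ell}$ is determined before its fair sign is drawn. Since $\cosh u\le e^{u^2/2}$, we have $\E\exp(\lambda Y-\lambda^2V/2)\le1$ for every $\lambda$. Put $v=(136M^2\epsilon)^2/r$ and $\lambda=\sqrt{2r/v}$. Markov's inequality gives
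\[
\Pp\big(Y>\sqrt{2rv},\ V\le v\big)\le e^{-r}.
\]
On (\ref{good1}) and (\ref{good2}) we have $V\le(2RMS)^2\le v$. Outside the last exceptional event, therefore, $Y\le193M^2\epsilon$.

The right side of (\ref{acc}) is thus at most $1543M^2\epsilon$, and $A_M\ge M^2/2$ gives the error bound. The total exceptional probability of the stage is at most
\[
4^s2^{-r}+se^{-r/3}+e^{-r}\le2\cdot4^se^{-r/3}\le2^{-s}\delta/4 .
\]
Summing over $s$ completes the proof.

\subsection{Proof of Lemma \ref{lem:cover}}\label{p:cover}
Consider a request that needs $n$ samples per agent, is issued in step $t$ and is finished in step $t'\le\infty$. Let $\tau_a$ be the first round-trip time with $\tau_a\ge t$. Let $\tau_b$ be the first with $\tau_b\ge\tau_{a+1}+n-1$.

Suppose first that $\tau_{b+1}<\infty$. Since $[\tau_a,\tau_{a+1}]$ is complete, every agent starts sampling before step $\tau_{a+1}$, and so has its reply before step $\tau_b$. Since $[\tau_b,\tau_{b+1}]$ is complete, $t'\le\tau_{b+1}$. Hence all round-trip times in $[t,t')$ lie in
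\[
\{\tau_a\}\cup[\tau_{a+1},\tau_{a+1}+n-1]\cup\{\tau_b\}.
\]
If one of the times involved is infinite, the same holds after omitting the infinite terms, because there are no further round-trip times.

The intervals $[t,t')$ of those of the first $m$ requests that are issued cover $[1,T]$. So $\cH_T(3m)\le\sum_j(n(\Delta^{(j)})-1)^\alpha$, and (\ref{size}) gives the claim.

\subsection{Proof of Theorem \ref{thm:up}}\label{p:up}
Work on the event of Lemma \ref{lem:stage}, which does not depend on the network. Fix a network and $T$. Let $s$ be the first stage that is not finished by step $T$. Lemmas \ref{lem:stage} and \ref{lem:cover}, inserted in (\ref{ET}), give
\begin{equation}\label{last}
\cE_T\ge\min\Big\{\frac{\epsilon_s}{2304\,r_s^2},\ \frac{\epsilon_s}{\sqrt5\,r_s^{5/2}}\Big\}\ge\frac{\epsilon_s}{2304\,r_s^{5/2}} .
\end{equation}
If $s\ge2$, every agent has replied to a request of stage $s-1$. It therefore knows $X_{s-2}$ or a later output. If $s\le1$, its decision lies in the ball of radius $R$ and has error at most $2LR^2\le8\epsilon_s$. In both cases the error is at most $C\epsilon_s$.

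If $\epsilon_s\le\cE_T$, we are done. Otherwise (\ref{range}) gives $2^s<K_T$, so $r_s\le C\log(2K_T/\delta)$, and (\ref{last}) finishes the proof.

\subsection{Proof of Theorem \ref{thm:low}}\label{p:low}
For (a), take a maximizing $m\le K_T$ in (\ref{ET}) and an optimal cover. Split $\cS_T$ accordingly into consecutive groups $S_1,S_2,\dots$, rename their number $m$, and let $d_j$ be their diameters. For (b), let $d_1=\dots=d_m=l$. A network as in (b) then has at most $m$ groups $S_j$, each of diameter at most $d_j$. In both cases put
\[
\epsilon=\min\Big\{\frac{LR^2}{m^2},\ \frac{\sigma R}{\sqrt{\sum_j(Nd_j)^\alpha}}\Big\},\qquad
\Gamma_j=\min\Big\{\frac{\sigma}{(Nd_j)^{\alpha/2}},\ \frac{\epsilon\sqrt m}{R}\Big\}.
\]
Then $\sum_j\Gamma_j^{-2}\le2R^2/\epsilon^2$, and in (a) we have $\epsilon\ge\cE_T$. Let $t_j^+=\min S_{j+1}$, with $t_j^+=T+1$ for the last group. The interval $[\max S_j,\,t_j^+-1]$ is not complete.

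\emph{Step 1: the functions.} We build a chain of terms arranged in $m$ blocks. Term $k$ has a weight $w_{i,k}$ at agent $i$. It is either \emph{shared}, with all weights equal to $1$, or \emph{owned} by one agent, with weight $N$ there and $0$ elsewhere.

Let $\kappa=\lceil\log_4(8m)\rceil$. Each block starts with $\kappa$ shared terms and continues as follows.
\begin{itemize}
\item In (a), block $j$ has three more terms, owned by agents $1,i_j,1$ in this order. Here $i_j$ is an agent for which the completeness of $[\max S_j,\,t_j^+-1]$ fails. We set $b=\kappa+3$ and $c_0=1/(24b^{3/2})$.
\item In (b), each block has $N+1$ more terms, owned by agents $1,2,\dots,N,1$ in this order. We set $b=\kappa+N+1$ and $c_0=1/(24Nb^{3/2})$.
\end{itemize}
There are $n=mb$ terms. Put $a_k=c_0\Gamma_j$ for each term $k$ of block $j$, and
\[
\epsilon'=\frac{c_0\epsilon}{6\sqrt b},\qquad\omega=\frac{\epsilon'}{n}.
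\]
Define the convex function $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,t/\omega-1\}\}$. It vanishes for $t\le\omega$ and satisfies $\psi(t)\ge t-2\omega$. Let $u_1,\dots,u_n$ be a uniformly random orthonormal system in $\mathbb R^d$. With $\phi_0=4\epsilon'$ and $\phi_k(x)=a_k\langle u_k,x\rangle$, set
\[
\Psi_k=\psi(\phi_{k-1}-\phi_k),\qquad f_i=\sum_{k=1}^nw_{i,k}\Psi_k,\qquad\text{so that}\quad f=\sum_{k=1}^n\Psi_k .
\]

Each $f_i$ is convex and nonnegative, and vanishes at $x^*=\sum_k(4\epsilon'/a_k)u_k$. We have
\[
\|x^*\|^2=16\epsilon'^2\,b\,c_0^{-2}\sum_j\Gamma_j^{-2}\le\tfrac{32}{36}R^2 .
\]
The linear part of $x\mapsto(\phi_{k-1}-\phi_k)_k$ has norm at most $2a_{\max}$. So the gradient of $f$ is Lipschitz with constant
\[
\frac{4a_{\max}^2}{\omega}\le\frac{24c_0b^{3/2}\epsilon m^2}{R^2}\le24c_0b^{3/2}L .
\]
For each $f_i$, the constant is at most $N$ times this bound. This verifies Assumption \ref{a1} and the additional claim in (b). Finally,
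\begin{equation}\label{gap}
|\phi_n(x)|\le\omega\quad\Longrightarrow\quad f(x)-f^*\ge4\epsilon'-\omega-2n\omega\ge\epsilon' .
\end{equation}

\emph{Step 2: the noise.} Seeds are uniform on $[0,1]$. Put $q_k=\min\{1,(4a_k/\sigma)^{2/\alpha}\}$ for shared terms and $q_k=1$ for owned terms. A query of agent $i$ with seed $\xi$ \emph{opens} term $k$ if $w_{i,k}>0$ and $\xi\le q_k$. With $a_0u_0=0$, define for $0\le k<n$
\begin{align*}
h_k(x)&=\nabla\Psi_{k+1}(x)-\psi'(\phi_k(x))\,a_ku_k,\\
G_i^{(k)}(x,\xi)&=\sum_{k'\le k}w_{i,k'}\nabla\Psi_{k'}(x)+w_{i,k+1}\Big(\psi'(\phi_k(x))\,a_ku_k+\frac{\mathbf 1\{\xi\le q_{k+1}\}}{q_{k+1}}\,h_k(x)\Big),
\end{align*}
and let $G_i^{(n)}=\nabla f_i$. The vector $G_i^{(k)}(x,\xi)$ involves only $u_1,\dots,u_k$, unless the query opens term $k+1$. In that case it also involves $u_{k+1}$.

Let $\vartheta=\omega a_{\min}/(2a_{\max})$. The oracle is $G_i(x,\xi)=G_i^{(k)}(x,\xi)$, where $k\ge0$ is the largest index with $|\phi_k(x)|>\vartheta$. All terms beyond $k+1$ have zero gradient at $x$, because $2\vartheta\le\omega$. So the oracle is unbiased.

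It is noisy only if $k<n$ and $q=q_{k+1}<1$, and then term $k+1$ is shared. In that case
\[
\|h_k(x)\|\le a_k\vartheta/\omega+a_{k+1}\le2a_{k+1},\qquad
\E\big|\mathbf 1\{\xi\le q\}/q-1\big|^p\le2q^{1-p}=2\Big(\frac{\sigma}{4a_{k+1}}\Big)^p .
\]
Thus Assumption \ref{a2} holds.

\emph{Step 3: the chain cannot be traversed by step $T$.} We may assume that every agent queries in every step, since unwanted answers can be ignored. For $v=(i,t)$ with $t\le T$, define recursively
\[
\pi(v)=\max\{\pi^+(v'):v'\prec v\},
\]
with $\max\emptyset=0$. Here $\pi^+(v)=\pi(v)+1$ if $\pi(v)<n$ and the query at $v$ opens term $\pi(v)+1$, and $\pi^+(v)=\pi(v)$ otherwise. These labels depend on the seeds and the network, but not on the vectors $u_k$.

At most $Nd_j$ queries are made in the steps of $[\min S_j,\max S_j)$. The expected number of them that open the shared terms of block $j$ is at most $(4c_0)^{2/\alpha}\le1/4$. By independence, the probability that at least $\kappa$ of them do so is at most $4^{-\kappa}$. Let $\Omega$ be the event that this happens for no group. Then $\Pp(\Omega)\ge7/8$.

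We claim that on $\Omega$ all labels $\pi^+(v)$ are smaller than $n$. Otherwise, tracing the recursion backwards gives queries $v_1\prec\dots\prec v_n$, all made by step $T$, such that $v_k$ opens term $k$.

Suppose that the first of these queries in block $j$ is made in a step $\ge\min S_j$. This holds for $j=1$. On $\Omega$, the last query for the shared terms of the block is then made in a step $\ge\max S_j$. The next query belongs to agent 1, so it comes after $(1,\max S_j)$. The chain then passes through agent $i_j$ in (a), or through all other agents in (b), and returns to agent 1. By the choice of $i_j$, or because $[\max S_j,\,t_j^+-1]$ is not complete, it returns in a step $\ge t_j^+$. This carries the hypothesis to the next group. For the last group it gives a query after step $T$, a contradiction.

\emph{Step 4: unopened directions cannot be guessed.} Consider an ideal run, in which the query $x$ at $v=(i,t)$ is answered by $G_i^{(k)}$, where $k$ is the largest index \emph{not exceeding $\pi(v)$} with $|\phi_k(x)|>\vartheta$. Condition on the seeds, lying in $\Omega$, and on the random bits of the algorithm.

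By induction along $\prec$, the ideal query at $v$ is a function of $u_1,\dots,u_{\pi(v)}$, and its answer is a function of $u_1,\dots,u_{\pi^+(v)}$. By Step 3, the ideal output is a function of $u_1,\dots,u_{n-1}$.

Given $u_1,\dots,u_{k'}$, each later $u_k$ is uniform on the unit sphere of their orthogonal complement. So if $x$ is a function of $u_1,\dots,u_{k'}$ with $\|x\|\le\bar R$, and $k>k'$, Chebyshev's inequality gives
\[
\Pp(|\phi_k(x)|>\vartheta)\le\frac{a_{\max}^2\bar R^2}{\vartheta^2(d-n)} .
\]
Choose $d\ge n+8n(NT+1)a_{\max}^2\bar R^2/\vartheta^2$. With conditional probability at least $7/8$, every ideal query $x$ at $v$ has $|\phi_k(x)|\le\vartheta$ for all $k>\pi(v)$, and the ideal output has $|\phi_n(\hat x)|\le\vartheta$. On this event the ideal and real runs coincide, again by induction.

By (\ref{gap}), the error is at least $\epsilon'$ with probability at least $3/4$. In (a), $\epsilon'=\epsilon/(144b^2)$, and by averaging some fixed choice of $u_1,\dots,u_n$ has the same property. In (b), $\epsilon'=\epsilon/(144Nb^2)$, and the construction did not use the network. This proves both parts.

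\subsection{Proof of Theorem \ref{thm:dim}}\label{p:dim}
Write $\gamma=\gamma(\beta)$. If $\beta=0$, then (D1) with $l=1$ gives $K_T=T^{o(1)}$, and (\ref{range}) proves the claim. Let $\beta>0$.

\emph{Lower bound.} If $\beta\ge\alpha$, cover $\cS_T$ by one interval of length $T$. If $\beta<\alpha$, apply (D1) with $l=T^{3\beta/(3\beta+\alpha)}$. This gives $m\le T^{\gamma/2+o(1)}$ intervals with $ml^\alpha\le T^{2\gamma+o(1)}$. In both cases (\ref{ET}) yields $\cE_T\ge T^{-\gamma-o(1)}$.

\emph{Upper bound.} Take any cover by $m$ intervals. By (D2), either $m\ge T^{\beta-o(1)}$ or $\sum_j|I_j|^\beta\ge T^{\beta-o(1)}$. In the first case, $m^{-2}\le T^{-2\beta+o(1)}\le T^{-\gamma+o(1)}$. Consider the second case. If $\beta\ge\alpha$, then
\[
\sum_j|I_j|^\alpha\ge\Big(\sum_j|I_j|^\beta\Big)^{\alpha/\beta}\ge T^{\alpha-o(1)},
\]
as required. If $\beta<\alpha$, H\"older's inequality gives $\sum_j|I_j|^\alpha\ge m^{1-\alpha/\beta}T^{\alpha-o(1)}$. The minimum in (\ref{ET}) is then at most
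\[
T^{o(1)}\min\big\{m^{-2},\ T^{-\alpha/2}m^{(\alpha-\beta)/(2\beta)}\big\}.
\]
The first entry decreases in $m$ and the second increases. Both equal $T^{-\gamma}$ at $m=T^{\gamma/2}$, which completes the proof.

\subsection{Proof of Theorem \ref{thm:tree}}\label{p:tree}
In this proof, constants may depend on $N$ and on the outage model. That the exponents $\chi_e$ add when independent renewal processes are intersected is a standard fact; see \cite{AB}.

\emph{Step 1: condition (D1).} For integers $h\ge1$ and $a\ge0$, let $Q_{h,a}=(ah,(a+2)h]$. Restarting $\cC_e$ at its first point in $Q_{h,a}$ gives
\[
\Pp(\cC_e\cap Q_{h,a}\ne\emptyset)\sum_{t=0}^h\Pp(t\in\cC_e)\le\E\,\#\big(\cC_e\cap(ah,(a+3)h]\big).
\]
By Assumption \ref{a3}, it follows that $\Pp(\cC_e\cap Q_{h,a}\ne\emptyset)\le C(a+1)^{-\chi_e}$. Call $Q_{h,a}$ \emph{connected} if the channels that are up at some time in it have a strongly connected union. Independence and a union bound over sets of channels give
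\begin{equation}\label{conn}
\Pp(Q_{h,a}\text{ is connected})\le C(a+1)^{-\chi}\le C(a+1)^{\beta-1}.
\end{equation}

Let $1/2\le l\le T$. Put $t_1=1$, and let $t_{j+1}$ be the first point of $\cS_T$ beyond $t_j+l$. Let $\nu_T(l)$ be the number of points obtained. It is the least number of intervals of length $l$ that cover $\cS_T$.

Each $[t_j,t_{j+1}]$ is complete, so the graphs of the steps in $[t_j,t_{j+1})$ have a strongly connected union. Let $h$ be the power of two with $h/2<t_{j+1}-t_j\le h$. Then $l<h\le2T$, and these steps lie in a connected $Q_{h,a}$ with $a<T/h$. For a given $h$, each $Q_{h,a}$ is used for at most four values of $j$. Summing (\ref{conn}) over $a$ and $h$ gives
\begin{equation}\label{nu}
\E\,\nu_T(l)\le C(T/l)^\beta\log^2(2T).
\end{equation}
Apply Markov's inequality with the factor $\log^3(2T)$, for $T$ and $l$ powers of two. The Borel--Cantelli lemma and monotonicity in $T$ and $l$ then give (D1) almost surely, with $\Lambda(T)=C\log^5(2T)$.

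\emph{Step 2: condition (D2).} Suppose $\beta>0$. Let $F$ attain the minimum defining $\chi$, and let $\cC=\bigcap_{e\in F}\cC_e$. This is a renewal process, and $\Pp(t\in\cC)$ is of order $t^{-\chi}$. Hence $U(n)=\E\,\#(\cC\cap[0,n])$ is of order $(1+n)^\beta$. We need two almost sure properties of $\cC$.

First, let $k=\lceil2U(n)\rceil$. Markov's inequality gives $\Pp(\#(\cC\cap[0,n])>k)\le1/2$. Restarting at renewal points, we get $\Pp(\#(\cC\cap[t,t+n])>jk)\le2^{-j}$ for all $t$ and $j$. Take $j=\lceil4\log_2T\rceil$ and a union bound. Almost surely, for large $T$ and all intervals $I\subseteq[1,T]$ with integer endpoints,
\begin{equation}\label{R1}
\#(\cC\cap I)\le C(1+|I|^\beta)\log(2T).
\end{equation}

Second, let $X,X_1,X_2,\dots$ be i.i.d.\ gaps of $\cC$. Decomposing by the last renewal in $[0,n]$ gives $\sum_{t=0}^n\Pp(t\in\cC)\Pp(X>n-t)=1$. So $\Pp(X>n)\le1/U(n)$, and $\E\min\{X,T\}\le CT^{1-\beta}\log(2T)$. Therefore
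\[
\Pp(X_1+\dots+X_k>T)\le\frac{k\,\E\min\{X,T\}}{T}\le CkT^{-\beta}\log(2T).
\]
Take $k=\lfloor T^\beta/\log^3(2T)\rfloor$ and use the Borel--Cantelli lemma along powers of two. Almost surely, for large $T$,
\begin{equation}\label{R2}
\#(\cC\cap[1,T])\ge cT^\beta/\log^3(2T).
\end{equation}

At each time of $\cC$ the graph is strongly connected. So $[t,t']$ is complete whenever $[t,t')$ contains $2(N-1)$ points of $\cC$. Consequently each $[\tau_k,\tau_{k+1})$ contains at most $2N$ points of $\cC$.

Now take a cover of $\cS_T$ by $m$ intervals, and the associated consecutive groups with diameters $d_j$. The intervals spanned by the groups contain all points of $\cC\cap[1,T]$ except at most $2Nm$. By (\ref{R1}) and (\ref{R2}),
\[
cT^\beta/\log^3(2T)\le2Nm+C\log(2T)\Big(m+\sum_jd_j^\beta\Big).
\]
This is (D2), so the dimension is $\beta$. Part (a) follows from Theorems \ref{thm:up} and \ref{thm:dim}.

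\emph{Step 3: part (b).} We choose deterministic $m$ and $l$ as follows.
\begin{itemize}
\item If $\beta\ge\alpha$, take $m=1$ and $l=T$.
\item If $0<\beta<\alpha$, take $l=T^{3\beta/(3\beta+\alpha)}$ and $m=\lceil10\,\E\nu_T(l)\rceil$.
\item If $\beta=0$, take $l=0$ and $m=\lceil10\,\E K_T\rceil$. Since $K_T=\nu_T(1/2)$, (\ref{nu}) gives $m\le C\log^2(2T)$.
\end{itemize}
In each case, $\cS_T$ is covered by $m$ intervals of length $l$ with probability at least $9/10$. By (\ref{nu}) and the computation in Appendix \ref{p:dim}, the bound of Theorem \ref{thm:low}(b) is at least $T^{-\gamma-o(1)}$. When $\beta=0$, it is at least $(\log T)^{-5}$ for large $T$.

The random problem of that theorem is independent of the outages. The error therefore reaches the bound with probability at least $\frac9{10}\cdot\frac34>\frac12$, and averaging gives a fixed problem with the same property. The last assertion of the theorem follows from (\ref{gamma}) and $1-\alpha=(2-p)/p$.

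\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, \emph{IEEE Trans. Automat. Control} 54 (2009).
\bibitem{Kov} D. Kovalev, E. Gasanov, A. Gasnikov and P. Richt\'arik, Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks, \emph{NeurIPS}, 2021.
\bibitem{KAK} N. Kluger, A. Attia and T. Koren, Near-optimal decentralized stochastic convex optimization over networks, arXiv:2606.04757.
\bibitem{Sad} A. Sadiev et al., High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance, \emph{ICML}, 2023.
\bibitem{Ngu} T. D. Nguyen, T. H. Nguyen, A. Ene and H. Nguyen, Improved convergence in high probability of clipped gradient methods with heavy tailed noise, \emph{NeurIPS}, 2023.
\bibitem{YLW} Y. Yang, K. Lu and L. Wang, High probability convergence of distributed clipped stochastic gradient descent with heavy-tailed noise, arXiv:2506.11647.
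\bibitem{ACS} A. Armacki, H. Cai and A. H. Sayed, Decentralized SGD under heavy-tailed noise: optimal convergence rates and the role of gradient clipping, arXiv:2610.10527.
\bibitem{WLL} M. Wang, Z. Liu and L. Luo, Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise, arXiv:2601.11435.
\bibitem{Cha} A. Chaintreau, P. Hui, J. Crowcroft, C. Diot, R. Gass and J. Scott, Impact of human mobility on opportunistic forwarding algorithms, \emph{IEEE Trans. Mobile Comput.} 6 (2007).
\bibitem{W18} B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, Graph oracle models, lower bounds, and gaps for parallel stochastic optimization, \emph{NeurIPS}, 2018.
\bibitem{W21} B. Woodworth, B. Bullins, O. Shamir and N. Srebro, The min-max complexity of distributed stochastic convex optimization with intermittent communication, \emph{COLT}, 2021.
\bibitem{TR} A. Tyurin and P. Richt\'arik, On the optimal time complexities in decentralized stochastic asynchronous optimization, arXiv:2405.16218.
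\bibitem{Tyu} A. Tyurin, Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics, arXiv:2408.04929.
\bibitem{Lan} G. Lan, An optimal method for stochastic composite optimization, \emph{Math. Program.} 133 (2012).
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{RG} C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, \emph{Oper. Res.} 63 (2015).
\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Stochastic bias-reduced gradient methods, arXiv:2106.09481.
\bibitem{PJ} A. Paing and A. Jacot, Convex optimization is free when accuracy is expensive, arXiv:2609.35418.
\bibitem{AS} Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, \emph{NeurIPS}, 2015.
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, \emph{Math. Program.} 199 (2023).
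\bibitem{Don} R. A. Doney, One-sided local large deviation and renewal theorems in the case of infinite mean, \emph{Probab. Theory Related Fields} 107 (1997).
\bibitem{AB} K. Alexander and Q. Berger, Local asymptotics for the first intersection of two independent renewals, \emph{Electron. J. Probab.} 21 (2016).
\end{thebibliography}

\end{document}
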